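# STEADY-STATE PERFORMANCE OF HYPERSLAB PROJECTION ALGORITHM BEYOND THE GAUSSIAN APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the leading error of the Takahashi–Yamada formula for the steady-state performance of the *hyperslab projection algorithm (HSPA)*. That formula presumes a Gaussian a priori error. We drop this presumption and study the time-averaged excess mean-square error, for white Gaussian noise of variance $\sigma^2$ independent of the input and for stepsizes $\mu$ bounded away from 2. For inputs of constant norm and thresholds $\rho$ with $\rho/\sigma$ bounded, we obtain an explicit input-dependent correction with relative remainder $O((\mu\rho/\sigma)^{7/3})$. The result is uniform in the filter length and needs no independence, stationarity, or excitation of the input. It shows that the relative error of the formula can be of order $(\mu\rho/\sigma)^2$. To this order, the formula never underestimates the mean-square error if $\mu\le1$, and for small $\rho$ this remains true exactly up to $\mu=8/5$. A second result bounds the error of the formula for all thresholds and, under a moment condition, for inputs of fluctuating norm.

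***Index Terms*—** Set-membership filtering, excess mean-square error, dependent inputs, non-Gaussian correction, coupling

## 1. INTRODUCTION

HSPA contains the *normalized least mean square (NLMS)* algorithm and the *set-membership NLMS (SM-NLMS)* algorithm [4]. Takahashi and Yamada [1] derived a scalar equation for its steady-state *mean-square error (MSE)* from the *energy conservation relation* [5]. Their derivation assumes that the a priori error is Gaussian, that the error statistics decouple from the input norm, and that the second moments converge. The extensions to regularized and affine projection algorithms [2, 3] also rest on simplifying hypotheses about the error.

Rigorous results exist for contractive stochastic approximation with independent or Markovian data. They include stepsize expansions of stationary moments [6] and Gaussian approximations of the stationary law [7–9]. These are small-stepsize results that rely on a strictly contractive drift, so they cover neither arbitrary input sequences nor the unit stepsize of SM-NLMS.

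In this paper, we make no hypothesis on the error and compute what the equation of [1] misses. Let the noise be white, Gaussian, of unit variance, and independent of the input. Let $\mu$ be bounded away from 2, and let $\zeta$ be the *excess MSE (EMSE)* predicted in [1]. For constant-norm inputs and bounded $\rho$, Theorem 1 gives the long-run average EMSE as

$$\zeta-\frac{1}{(2-\mu)p}\Big\langle\sum_{k<i}\Gamma(c_{ik})\Big\rangle+O\big(\zeta(\mu\rho)^{7/3}\big).$$

Here $p$ is the probability that the noise exceeds $\rho$ in modulus, $\Gamma$ is an explicit Gaussian integral, $c_{ik}$ is the impulse response of a linear filter, and the brackets denote a time average of expectations. Theorem 2 treats all thresholds and fluctuating norms. Section 4 evaluates the correction and determines its sign.

Our approach is to couple HSPA with a modified filter whose weight error is exactly Gaussian for every input, and then to follow the effect of the modification. Combining a short-time defect with a stability estimate is a standard device; see e.g. [8]. Our stability estimates are incremental forms of the energy and robustness relations in [5, 10], and they need no strict contraction.

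## 2. PRELIMINARIES

### 2.1. Notation

The letter $Z$ denotes a standard normal variable independent of everything else, with density $\varphi$ and distribution function $\Phi$. Put $Q:=1-\Phi$, $h:=\varphi/Q$, and $M_j(y):=\mathrm E[(Z-y)^j\mid Z>y]$. The hazard rate $h$ is increasing, and $(1+y)/3\le h(y)\le1+y$ for $y\ge0$. Hence $M_j$ is decreasing and, for $y\ge0$,

$$M_j(y)\le\frac{j!\,3^j}{(1+y)^j},\qquad M_2(y)\ge\frac{\exp(-2)}{(1+y)^2},\qquad 1-M_2(y)=yM_1(y).\tag{1}$$

With a fair random sign, the density of $Z\pm\sqrt s$ is

$$k(s,x):=\varphi(x)\exp(-s/2)\cosh(\sqrt s\,x).$$

For a random sequence $\{X_i\}$, let $\langle X\rangle:=T^{-1}\sum_{i<T}\mathrm EX_i$ and $\|X\|_T:=\langle X^2\rangle^{1/2}$. The symbol $o(1)$ refers to $T\to\infty$.

We write $X\lesssim Y$ for $X\le KY$, and $X\asymp Y$ if also $Y\lesssim X$. Constants $K$ depend only on a fixed bound $\bar\mu<2$ for the stepsize and on the bounds $\bar\rho$ or $\Lambda$ where these are imposed. They never depend on the filter length or on the input.

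We use two standard facts.

- If $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\mathrm E\|\nabla F\|^2$ (the Poincaré inequality) and $\Pr(|F-\mathrm EF|>y)\le2\exp(-y^2/2\lambda^2)$ [11].
- For jointly Gaussian $X,Y$, the derivative of $\mathrm E[f_1(X)f_2(Y)]$ with respect to their covariance is $\mathrm E[f_1'(X)f_2'(Y)]$ (Price's theorem [5]).

### 2.2. Data Model and Hyperslab Projection Algorithm (HSPA)

The data are $d_i=\boldsymbol u_i^\top\boldsymbol w^{\mathrm o}+v_i$, with regressors $\boldsymbol u_i\in\mathbb R^N$ and noise $v_i$ of variance $\sigma^2>0$. Let $g(y):=\operatorname{sgn}(y)\max\{|y|-\rho,0\}$, where $\rho\ge0$.

**Algorithm 1 (HSPA).** Given a deterministic $\boldsymbol w_0$ and $\mu\in(0,\bar\mu]$, iterate

$$\boldsymbol w_{i+1}=\boldsymbol w_i+\mu\,g(d_i-\boldsymbol u_i^\top\boldsymbol w_i)\,\boldsymbol u_i/\|\boldsymbol u_i\|^2 .$$

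We set $\sigma=1$ throughout. For general $\sigma$, replace $\rho$ by $\rho/\sigma$ and multiply all mean-square errors by $\sigma^2$. We abbreviate

$$M_j:=M_j(\rho),\quad p:=2Q(\rho),\quad \ell:=\frac1{1+\rho},\quad m:=\frac\rho{1+\rho},\quad t:=\mu m .$$

Since $M_2(y)=1+y^2-yh(y)$, the equation in [1, Theorem 1] can be written as

$$2\zeta=\mu\,\xi M_2(\rho/\sqrt\xi),\qquad \xi=1+\zeta,\quad\zeta\ge0.\tag{2}$$

For $e\sim\mathcal N(0,\xi)$, the increasing function $\xi M_2(\rho/\sqrt\xi)$ equals $\mathrm Eg(e)^2/\Pr(|e|>\rho)$. Its slope is at most 1, because the derivative of the numerator is the denominator, which is nondecreasing. Thus (2) has exactly one solution, and $\mu M_2/2\le\zeta\le\mu M_2/(2-\mu)$. With $\beta:=\zeta/\xi$, (1) and (2) give

$$\xi\asymp1,\qquad\zeta\asymp\beta\asymp\mu\ell^2,\qquad0\le\mu-2\beta\lesssim t.\tag{3}$$

## 3. STEADY-STATE PERFORMANCE ANALYSIS

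Define

$$\boldsymbol x_i:=\boldsymbol w^{\mathrm o}-\boldsymbol w_i,\quad r_i:=\|\boldsymbol u_i\|,\quad\hat{\boldsymbol u}_i:=\boldsymbol u_i/r_i,\quad\alpha_i:=\hat{\boldsymbol u}_i^\top\boldsymbol x_i .$$

The a priori error is $a_i:=r_i\alpha_i$, and we study $\mathsf{EMSE}_T:=\langle a^2\rangle$. The time-averaged MSE is $1+\mathsf{EMSE}_T$, and it tends to the steady-state MSE of [1] whenever the latter exists.

Table 1 collects our assumptions. Scaling the input by a constant and the weights by its inverse leaves all errors unchanged, so (b) covers every input of constant norm.

**Table 1.** Assumptions on the data.

| | |
|---|---|
| (a) | The $v_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the input sequence, and $\boldsymbol u_i\ne\boldsymbol 0$. |
| (b) | $r_i=1$ for all $i$. |
| (c) | $\limsup_T\langle r^4+r^{-4}\rangle<\infty$. |

Assumption (a) is always in force. We write $\mathrm E_i$ for expectation given the whole input and all other randomness before time $i$.

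*Averaged nonlinearities.* Let $c_0:=(2-\mu)p$ and

$$P(y):=\Pr(|y+Z|>\rho),\qquad G(y):=\mathrm Eg(y+Z),$$
$$\psi(y):=2yG(y)-\mu\,\mathrm Eg(y+Z)^2,\qquad R(y):=\psi(y)-\psi(0)-c_0y^2 .$$

Differentiation gives $G'=P$ and

$$P'(y)=p\,h(\rho)\exp(-y^2/2)\sinh\rho y,$$
$$\psi'=2yP+2(1-\mu)G,\qquad R''=2yP'+2(2-\mu)(P-p).$$

Consequently, $R$ is even, and

$$0\le yP'(y),\ P(y)-p,\ R''(y)\ \lesssim\ pm\ell^{-2}y^2\exp\big(\min\{\rho|y|,\rho^2/2\}\big).\tag{4}$$

If $y,y'$ are known at time $i$, then

$$g(y+v_i)-g(y'+v_i)=\chi\,(y-y'),\qquad\chi\in[0,1],\quad\mathrm E_i\chi\ge p,\tag{5}$$

because $\mathrm E_i\chi$ is the mean value of $P$ between $y$ and $y'$.

*One step from a Gaussian error.* Let $b\sim\mathcal N(0,\zeta)$ and $v\sim\mathcal N(0,1)$ be independent, and put

$$e:=b+v,\qquad b^+:=b-\mu g(e),\qquad\mathcal A:=\{|e|>\rho\}.$$

By (3) and (4), $\Pr(\mathcal A)\asymp p$. Since $\mathrm E[b\,g(e)]=\zeta\Pr(\mathcal A)$, equation (2) says that $\mathrm E\psi(b)=0$, or equivalently that $\mathrm E(b^+)^2=\zeta$.

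The variable $\eta:=b-\beta e$ is $\mathcal N(0,\beta)$ and independent of $e$. We have $b=\eta+U$ and $b^+=\eta+V$, where $U:=\beta e$ and $V:=\beta e-\mu g(e)$. With $\gamma:=|g(e)|$,

$$V^2-U^2=\mu\gamma\big((\mu-2\beta)\gamma-2\beta\rho\big),\qquad\mathrm E[V^2-U^2]=0.\tag{6}$$

By (1) and (3), for each fixed $j$,

$$|U|,|V|\lesssim\mu(\ell+\gamma),\qquad|V^2-U^2|\lesssim\mu t(\ell+\gamma)^2,\qquad\mathrm E[\gamma^j\mid\mathcal A]\lesssim\ell^j.\tag{7}$$

*Stability.* The next two lemmas take the place of an excitation condition.

**Lemma 1.** *Two runs of HSPA with the same input satisfy*

$$\|\boldsymbol x_{i+1}-\boldsymbol x'_{i+1}\|^2\le\|\boldsymbol x_i-\boldsymbol x'_i\|^2+\frac{\mu(v_i-v_i')^2}{(2-\mu)r_i^2}.$$

*If they share the noise from time $j$ on, then, conditionally on the input,*

$$\mu(2-\mu)p\sum_{i\ge j}\mathrm E(\alpha_i-\alpha'_i)^2\le\mathrm E\|\boldsymbol x_j-\boldsymbol x_j'\|^2 .$$

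*Proof.* Let $\Delta:=g(a_i+v_i)-g(a_i'+v_i')$, so that $\Delta^2\le\Delta(a_i-a_i'+v_i-v_i')$. The increment of the squared distance, multiplied by $r_i^2$, is

$$-2\mu(a_i-a_i')\Delta+\mu^2\Delta^2\le-\mu(2-\mu)\Delta^2+2\mu(v_i-v_i')\Delta .$$

Maximizing over $\Delta$ proves the first claim. If $v_i=v_i'$, then by (5) the increment is at most $-\mu(2-\mu)\chi(\alpha_i-\alpha_i')^2$. Taking expectations and summing proves the second. ∎

**Lemma 2.** *Let $\boldsymbol z_0=\boldsymbol0$, $o_i:=\hat{\boldsymbol u}_i^\top\boldsymbol z_i$, and $\boldsymbol z_{i+1}=\boldsymbol z_i-(\mu\chi_io_i+Y_i)\hat{\boldsymbol u}_i$. Suppose that $\chi_i,Y_i$ are known at time $i+1$, with $\chi_i\in[0,1]$ and $\mathrm E_i\chi_i\ge p$. Then, with $\bar Y_i:=\mathrm E_iY_i$,*

$$p\|o\|_T^2\le\langle\chi o^2\rangle\lesssim\frac{\|\bar Y\|_T^2}{\mu^2p}+\frac{\|Y\|_T^2}{\mu}.$$

*Proof.* Let $\lambda:=1-\bar\mu/2$. Young's inequality gives

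$$\|\boldsymbol z_{i+1}\|^2-\|\boldsymbol z_i\|^2\le-\lambda\mu\chi_io_i^2-2o_iY_i+KY_i^2 .$$

Take expectations, use $2|o_i\bar Y_i|\le\lambda\mu p\,o_i^2/2+2\bar Y_i^2/(\lambda\mu p)$, and sum over $i<T$. ∎

*Energy relation.* Suppose for now that $1/\Lambda\le r_i\le\Lambda$ for all $i$. By Lemma 1, changing the initial vector changes $\{a_i\}$ by $o(1)$ in $\|\cdot\|_T$. We may therefore take $\boldsymbol x_0\sim\mathcal N(\boldsymbol0,\zeta\boldsymbol I)$, independent of the data.

Given the input, $\boldsymbol x_i$ is then an odd, $K\sqrt\mu$-Lipschitz function of a standard Gaussian vector. Hence

$$\Pr(|\alpha_i|>y\mid\text{input})\le2\exp(-y^2/K\mu),\qquad\mathrm E\|\boldsymbol x_i\|^2\lesssim N\mu.\tag{8}$$

The same bounds hold if $\boldsymbol x_0=\boldsymbol0$.

Since $\mathrm E_i\|\boldsymbol x_{i+1}\|^2=\|\boldsymbol x_i\|^2-\mu\psi(a_i)/r_i^2$, we get $\langle\psi(a)/r^2\rangle=o(1)$. Together with $\mathrm E\psi(b)=0$, this yields

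$$c_0\Big\langle\frac{a^2-\zeta}{r^2}\Big\rangle=-\Big\langle\frac{R(a)-\mathrm ER(b)}{r^2}\Big\rangle+o(1).\tag{9}$$

*Comparison filter.* Let $\varepsilon=\varepsilon(b,v)$ be any function for which $b':=b^++\varepsilon$ has law $\mathcal N(0,\zeta)$. Define

$$\boldsymbol y_0:=\boldsymbol x_0,\qquad b_i:=\hat{\boldsymbol u}_i^\top\boldsymbol y_i,\qquad\boldsymbol y_{i+1}:=\boldsymbol y_i+(b_i'-b_i)\hat{\boldsymbol u}_i,\tag{10}$$

where $b_i'$ is computed from $(b_i,v_i)$. One step replaces a single coordinate of an isotropic Gaussian vector by a variable that has the same law and is still independent of the other coordinates. Therefore, given the input, $\boldsymbol y_i\sim\mathcal N(\boldsymbol0,\zeta\boldsymbol I)$ for every $i$. The two subsections use different choices of $\varepsilon$.

### 3.1. Constant-Norm Assumption

We assume (b) and $\rho\le\bar\rho$. Then $p\asymp\ell\asymp1$, $\zeta\asymp\mu$, and $t\asymp\mu\rho$. Let $\nu:=\mu p$ and $\omega:=\nu(2-\nu)\asymp\mu$. The correction is built from

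$$c_{ik}:=\hat{\boldsymbol u}_i^\top(\boldsymbol I-\nu\hat{\boldsymbol u}_{i-1}\hat{\boldsymbol u}_{i-1}^\top)\cdots(\boldsymbol I-\nu\hat{\boldsymbol u}_{k+1}\hat{\boldsymbol u}_{k+1}^\top)\hat{\boldsymbol u}_k,\qquad k<i,\tag{11}$$

$$\Gamma(c):=\mathrm E\,\psi\big(c\,b^++\sqrt{(1-c^2)\zeta}\,Z\big),\qquad|c|\le1.\tag{12}$$

For fixed $i$, put $\boldsymbol\lambda_{i-1}:=\hat{\boldsymbol u}_i$ and $\boldsymbol\lambda_{k-1}:=(\boldsymbol I-\nu\hat{\boldsymbol u}_k\hat{\boldsymbol u}_k^\top)\boldsymbol\lambda_k$. Then $c_{ik}=\hat{\boldsymbol u}_k^\top\boldsymbol\lambda_k$, and

$$\|\boldsymbol\lambda_{k-1}\|^2=\|\boldsymbol\lambda_k\|^2-\omega c_{ik}^2,\qquad\omega\sum_kc_{ik}^2=1-\|\boldsymbol\lambda_{-1}\|^2\le1.\tag{13}$$

Write $(\mathcal CY)_i:=\sum_{k<i}c_{ik}Y_k$. Lemma 2 with $\chi_i=p$ gives

$$\|\mathcal CY\|_T\lesssim\|\bar Y\|_T/\mu+\|Y\|_T/\sqrt\mu\lesssim\|Y\|_T/\mu.\tag{14}$$

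Let $t>0$ be sufficiently small, and put $L:=\log(1/t)$. The symbol $\tilde O$ hides constants and fixed powers of $L$. We call a term *negligible* if it is $O(t^j)$ for every $j$; note that $\mu\ge t$. A variable with tails as in (8) exceeds $L\sqrt\mu$ with negligible probability. Inside expectations it may thus be treated as $\tilde O(\sqrt\mu)$ at negligible cost.

*Step 1: choice of $\varepsilon$.* Let $\Theta$ be the increasing map that carries the law of $b^+/\sqrt\beta$ to the law $\mathcal N(0,\xi)$ of $b/\sqrt\beta$. Set $b':=\sqrt\beta\,\Theta(b^+/\sqrt\beta)$. The two laws have densities $f_1=\mathrm Ek(V^2/\beta,\cdot)$ and $f_0=\mathrm Ek(U^2/\beta,\cdot)$.

The power series of $\cosh$ shows that $|\partial_s^jk|\lesssim(1+x^2)^jk$ for $j=1,2$. In particular, $\log k$ is $K(1+x^2)$-Lipschitz in $s$. Using $j=2$ when $(1+x^2)s\le1$ and $j=1$ otherwise, we get

$$|\partial_sk(s,x)-\partial_sk(0,x)|\lesssim(1+x^2)^2s\,\big(k(s,x)+k(0,x)\big).$$

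By (6), $f_1(x)-f_0(x)$ is the expected integral of $\partial_sk(s,x)-\partial_sk(0,x)$ from $U^2/\beta$ to $V^2/\beta$. By (7), this interval has length $\lesssim t(1+e^2)$, and $s\lesssim\mu(1+e^2)$ on it. Therefore

$$|f_1-f_0|(x)\lesssim\mu t(1+x^2)^2\,\mathrm E\Big[(1+e^2)^2\Big\{\varphi(x)+k(U^2/\beta,x)\exp\big(Kt(1+x^2)(1+e^2)\big)\Big\}\Big].$$

Here $\varphi\lesssim f_0$. The weight $k(U^2/\beta,x)/f_0(x)$ turns the law of $|e|$ into its conditional law given $b=\sqrt\beta x$, which is the law of $|\sqrt\beta x+Z|$. Hence $f_1/f_0=1+\tilde O(\mu t)$ for $|x|\le L^2$.

Both laws have mass at most $2\exp(-L^4/K)$ beyond $L^2$. Their upper tail probabilities thus also have ratio $1+\tilde O(\mu t)$ on $[0,L+1]$. The hazard rate of $f_0$ is bounded below on $[0,\infty)$, so on $[0,L+1]$ we obtain first $\Theta(x)-x=\tilde O(\mu t)$, and then

$$\Theta'(x)=f_1(x)/f_0(\Theta(x))=1+\tilde O(\mu t).$$

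Now $\varepsilon=b'-\sqrt\beta\,\Theta^{-1}(b'/\sqrt\beta)$ is an odd function of $b'$. Let $\theta$ be the continuous function that agrees with it for $|b'|\le L\sqrt\beta$ and is constant on each remaining half-line. Then

$$|\theta'|=\tilde O(\mu t),\qquad|\theta|=\tilde O(\mu^{3/2}t),\qquad\mathrm E|\varepsilon-\theta(b')|^4\text{ is negligible}.\tag{15}$$

*Step 2: linearization.* The vector $\boldsymbol x_i-\boldsymbol y_i$ satisfies the recursion of Lemma 2 with $o_i=a_i-b_i$ and $Y_i=\varepsilon_i$. Hence $\|o\|_T=\tilde O(\sqrt\mu\,t)$.

By (4) and $1-p\lesssim m$, the factor in (5) obeys

$$|\mathrm E_i\chi-p|\lesssim m(y^2+y'^2),\qquad\mathrm E_i(\chi-p)^2\le2\mathrm E_i(1-\chi)+2(1-p)\lesssim m.\tag{16}$$

The same recursion can be written as $o=-\mathcal C\big(\varepsilon+\mu(\chi-p)o\big)$. By (14)–(16),

$$\|o+\mathcal C\theta(b')\|_T=\tilde O(\sqrt\mu\,t^{3/2}).$$

At arguments of size $\tilde O(\sqrt\mu)$, (4) gives $R''=\tilde O(t)$ and $R'=\tilde O(\sqrt\mu\,t)$. Expanding $R(a_i)$ about $b_i$ in (9), we obtain

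$$c_0(\mathsf{EMSE}_T-\zeta)=\big\langle R'(b)\,\mathcal C\theta(b')\big\rangle+\tilde O(\mu t^{5/2})+o(1).\tag{17}$$

*Step 3: a conditionally Gaussian process.* The variables $b_i$ are Gaussian, but not jointly so. To handle the joint law, we represent $g(v)$ as a normal scale mixture; cf. [12].

Off the origin, $g(v)$ has density $\varphi(\rho)\exp(-\rho|x|-x^2/2)$. Moreover, $\exp(-\rho|x|)=\mathrm E\exp(-Hx^2/2)$, where $H$ is the time at which a Brownian motion first hits $\rho$. On an enlarged probability space, we may therefore write

$$g(v_i)=\sqrt{S_i}\,W_i,\qquad S_i\in[0,1],\quad W_i\sim\mathcal N(0,1),$$

where $S_i$ and $W_i$ are independent and the triples $(v_i,S_i,W_i)$ are i.i.d. Note that $\mathrm ES_i=pM_2=1-O(m)$.

Put $\nu_i:=\mu S_i/M_2$ and $\omega_i:=\nu_i(2-\nu_i)$. Then $0\le\nu_i\le\mu+O(t)<2$, and

$$\mathrm E\nu_i=\nu,\qquad\mathrm E|\nu_i-\mu|\lesssim t,\qquad\operatorname{Var}\nu_i\lesssim\mu t .$$

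Since $M_2(\rho/\sqrt\xi)=M_2+O(t)$, equation (2) gives $\mu M_2/\zeta=2-\mu+O(t)$. Therefore

$$\mathrm E\big(\mu\sqrt{S_i}-\sqrt{\zeta\omega_i}\big)^2\le\mathrm E|\mu^2S_i-\zeta\omega_i|=\zeta\,\mathrm E\big[\nu_i\,|\mu M_2/\zeta-2+\nu_i|\big]\lesssim\mu^2t .$$

Define $\boldsymbol y_0^*:=\boldsymbol y_0$, $b_i^*:=\hat{\boldsymbol u}_i^\top\boldsymbol y_i^*$, and

$$\boldsymbol y^*_{i+1}:=\boldsymbol y_i^*-\big(\nu_ib_i^*+\sqrt{\zeta\omega_i}\,W_i\big)\hat{\boldsymbol u}_i,\qquad b_i^{**}:=\hat{\boldsymbol u}_i^\top\boldsymbol y^*_{i+1}.$$

Given the input and all $S_i$, this process is jointly Gaussian, and each $\boldsymbol y_i^*$ has law $\mathcal N(\boldsymbol0,\zeta\boldsymbol I)$.

Subtracting from (10) gives $b-b^*=-\mathcal CY$ and $b'-b^{**}=(1-\nu)(b-b^*)-Y$, where

$$Y_i=\mu\big[g(b_i+v_i)-g(v_i)-pb_i\big]+\big(\mu\sqrt{S_i}-\sqrt{\zeta\omega_i}\big)W_i-(\nu_i-\nu)b_i^*-\varepsilon_i .$$

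The two middle terms have zero conditional mean. By (15), (16), and the estimates above, $\|\bar Y\|_T=\tilde O(\mu^{3/2}t)$ and $\|Y\|_T=\tilde O(\mu\sqrt t)$. Thus (14) gives

$$\|b-b^*\|_T+\|b'-b^{**}\|_T=\tilde O(\sqrt{\mu t}).$$

By (14), (15), and the bounds on $R'$ and $R''$, replacing $(b,b')$ by $(b^*,b^{**})$ in (17) costs $\tilde O(\mu t^{5/2})$.

*Step 4: evaluation.* Let $c^*_{ik}$ be (11) with $\nu_j$ in place of $\nu$ in the factor of index $j$. It is the conditional correlation coefficient of $b_i^*$ and $b_k^{**}$. The conditional mean of $R'(b_i^*)\theta(b_k^{**})$ is therefore $q(c^*_{ik})$, where

$$q(c):=\mathrm E\big[R'\big(cb+\sqrt{(1-c^2)\zeta}\,Z\big)\,\theta(b)\big].$$

Price's theorem gives $q'=\zeta\,\mathrm E[R''\theta']=\tilde O(\mu^2t^2)$.

Condition on the input, and define $\boldsymbol\lambda_k^*$ with the random stepsizes. By independence, $\mathrm Ec^*_{ik}=c_{ik}$ and $\mathrm E\boldsymbol\lambda^*_{-1}=\boldsymbol\lambda_{-1}$. Also, $\omega_k$ is independent of $c^*_{ik}$ and has mean $\omega-\operatorname{Var}\nu_0$. The analogue of (13) and Jensen's inequality give

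$$(\omega-\operatorname{Var}\nu_0)\sum_k\mathrm E(c^*_{ik})^2=1-\mathrm E\|\boldsymbol\lambda^*_{-1}\|^2\le\omega\sum_kc_{ik}^2 .$$

Hence $\sum_k\mathrm E(c^*_{ik}-c_{ik})^2\lesssim t/\mu$. By the Cauchy–Schwarz inequality and (13), relation (17) becomes

$$c_0(\mathsf{EMSE}_T-\zeta)=\Big\langle\sum_{k<i}c_{ik}\,q(c_{ik})\Big\rangle+\tilde O(\mu t^{5/2})+o(1).\tag{18}$$

It remains to eliminate $\theta$. The function $F_c(y):=\mathrm ER(cy+\sqrt{(1-c^2)\zeta}\,Z)$ is even, and $|F_c''(y)|\lesssim c^2m(y^2+\mu)$. Since $\psi-R$ is an even quadratic, $\mathrm E(b^+)^2=\zeta$, and $\mathrm E\psi(b)=0$, we have

$$\Gamma(c)=\mathrm EF_c(b^+)-\mathrm EF_c(b).\tag{19}$$

Replace $b$ by $b'$ in (19) and expand $F_c(b^+)=F_c(b'-\varepsilon)$. By (15),

$$\Gamma(c)=-c\,q(c)+c^2\,\tilde O(\mu^3t^3).$$

By (13), we may thus replace $c\,q(c)$ by $-\Gamma(c)$ in (18). The remainder $\tilde O(\mu t^{5/2})$ is $O(\zeta t^{7/3})$.

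Two cases were set aside. If $t=0$, then $R=\Gamma=0$ and (9) gives $\mathsf{EMSE}_T\to\zeta$. If $t$ is not small, then (8), (13), and (19) show that $\mathsf{EMSE}_T$ and $\sum_k|\Gamma(c_{ik})|$ are $O(\zeta)$, so enlarging the constant suffices. We have proved the following result.

**Theorem 1.** *Assume* (a) *and* (b) *in Table 1, and let $0<\mu\le\bar\mu<2$ and $0\le\rho\le\bar\rho$. Let $\zeta$ solve* (2)*, and let $c_{ik}$ and $\Gamma$ be given by* (11) *and* (12)*. Then, for every filter length and initial estimate,*

$$\limsup_{T\to\infty}\left|\mathsf{EMSE}_T-\zeta+\frac1{(2-\mu)p}\Big\langle\sum_{k<i}\Gamma(c_{ik})\Big\rangle\right|\le K\zeta(\mu\rho)^{7/3},$$

*where $K$ depends only on $\bar\mu$ and $\bar\rho$.*

### 3.2. Moment Assumption

We next replace (b) by (c) and allow every $\rho\ge0$. Updates are rare when $\rho$ is large, so we now modify the filter only when an update occurs.

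The size of the modification is controlled by the following lemma. Chen and Niles-Weed [13] showed that matching moments makes Gaussian-smoothed laws close. The lemma is a one-dimensional variant that needs no sub-Gaussian condition.

**Lemma 3.** *Let $U_0,V_0$ be symmetric variables with all moments finite and $\mathrm EU_0^2=\mathrm EV_0^2=s_0$. The quantile functions of $U_0+Z$ and $V_0+Z$ are at distance $\lesssim\exp(s_0)\|V_0^4-U_0^4\|_{L^4}$ in $L^4(0,1)$.*

*Proof.* For $w\in[0,1]$, put $\Sigma:=(1-w)U_0^2+wV_0^2$ and $f_w:=\mathrm Ek(\Sigma,\cdot)$. Jensen's inequality gives $f_w\ge\exp(-s_0/2)\varphi$. Since the second moments match, the distribution function $\mathcal F_w$ of $f_w$ satisfies

$$\partial_w\mathcal F_w(x)=-\mathrm E\big[(V_0^2-U_0^2)(I(\Sigma,x)-I(0,x))\big],\qquad I(s,x):=\varphi(x)\exp(-s/2)\frac{\sinh\sqrt s\,x}{2\sqrt s}.$$

We have

$$|I(s,x)-I(0,x)|\le s\big(\varphi(x)\exp|x|+k(s,x)\big).$$

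This follows from the series of $\sinh$ if $s\le1$, and from $|I(s,x)|\le k(s,x)$ if $s>1$. With $X:=|V_0^4-U_0^4|$, it gives

$$|\partial_w\mathcal F_w(x)|\le\varphi(x)\exp(|x|)\,\mathrm EX+\mathrm E[Xk(\Sigma,x)].$$

The quantile function moves in $L^4(0,1)$ with speed $\|\partial_w\mathcal F_w/f_w\|_{L^4(f_w)}$. The first term contributes $\lesssim\exp(s_0)\mathrm EX$ to this speed. The second contributes at most $\|X\|_{L^4}$, by the conditional Jensen inequality. Integrate over $w$. ∎

On $\mathcal A$, let $b'$ be the image of $b^+$ under the increasing map that carries its conditional law to that of $b$. Off $\mathcal A$, let $b':=b^+=b$. Then $b'\sim\mathcal N(0,\zeta)$.

Apply Lemma 3 conditionally on $\mathcal A$ to $U/\sqrt\beta$ and $V/\sqrt\beta$. By (6) and (7), $\mathrm E[\varepsilon^4\mid\mathcal A]^{1/4}\lesssim\sqrt\zeta\,\mu t$. By (4), $\mathrm E[P(b)^2\mid\mathcal A]\lesssim p^2$. The Cauchy–Schwarz inequality now gives

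$$\mathrm E\varepsilon^2\lesssim p\zeta\mu^2t^2,\qquad\mathrm E\big(\mathrm E[\varepsilon\mid b]\big)^2\le\mathrm E[P(b)\varepsilon^2]\lesssim p^2\zeta\mu^2t^2.\tag{20}$$

*Step 1: bounded norms.* Suppose that $1/\Lambda\le r_i\le\Lambda$, and put $\delta_T:=\|r-1\|_T$. We omit time indices.

Let $B$ stand for any variable $K(1+|b|/\sqrt\zeta)^K\exp(K\rho|b|)$. It is independent of the input, and its moments are bounded because $\rho^2\zeta\lesssim1$. For $|y|\le2\Lambda|b|$, the three quantities in (4) are at most $ptB$.

The vector $\boldsymbol x-\boldsymbol y$ satisfies the recursion of Lemma 2 with $o=\alpha-b$ and

$$Y=\varepsilon+\mu X,\qquad X:=g(rb+v)/r-g(b+v).$$

The conditional mean of $X$ is $\int_0^b(P(ry)-P(y))\,dy$, which is at most $|r-1|\,pt\sqrt\zeta\,B$ in modulus. By (5) and $\mathrm Eg(e)^2=2\zeta\Pr(\mathcal A)/\mu$, we also have $\|X\|_T^2\lesssim\delta_T^2p\zeta/\mu$.

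Put $D:=(a-rb)(G(a)-G(rb))$, which equals $r^2\mathrm E_i[\chi o^2]$. Lemma 2 and (20) give

$$p\|o\|_T^2\lesssim\langle D\rangle\lesssim p\zeta(t+\delta_T)^2.\tag{21}$$

We compare $R(a)$ with $R(rb)$ in two cases.

- If $|a-rb|\le|rb|$, then $|R(a)-R(rb)|\le|o|\,pt\sqrt\zeta\,B$.
- Otherwise, either $ab\le0$ or $|a|>2|rb|$. Since $G$ is odd, increasing, and convex on $[0,\infty)$, both $aG(a)$ and $rb\,G(rb)$ are at most $4D$. As $0\le R(y)\le2yG(y)$, we get $|R(a)-R(rb)|\le8D$.

In addition, $|R(rb)-R(b)|\le|r-1|\,pt\zeta B$. By (9) and (21),

$$\big|\langle(a^2-\zeta)/r^2\rangle\big|\lesssim\zeta(t+\delta_T)^2+o(1).$$

Removing the weight $r^{-2}$ changes this average by $\langle(1-r^{-2})(a^2-b^2)\rangle$. This is at most $K(\delta_T\sqrt\zeta\,\|a-b\|_T+\|a-b\|_T^2)$ in modulus, and $\|a-b\|_T\lesssim\sqrt\zeta(t+\delta_T)$. Hence

$$|\mathsf{EMSE}_T-\zeta|\lesssim\zeta(t^2+\delta_T^2)+o(1).\tag{22}$$

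*Step 2: unbounded norms.* Let $\iota_i$ be the indicator of $r_i\notin[1/\Lambda,\Lambda]$, and put $\tau_T:=\langle(r^4+r^{-4})\iota\rangle$.

We may start from $\boldsymbol x_0=\boldsymbol0$. Indeed, by Lemma 1, the runs from $\boldsymbol x_0$ and from $\boldsymbol0$ satisfy

$$\|a-a'\|_T^2\le\langle r^4\rangle^{1/2}\|\boldsymbol x_0\|\,\|\alpha-\alpha'\|_T=o(1).$$

Let tildes refer to the run from $\boldsymbol0$ whose input norms are clipped to $[1/\Lambda,\Lambda]$. It obeys (22), and clipping does not increase $\delta_T$. Apply Lemma 2 to $\boldsymbol x-\tilde{\boldsymbol x}$ with

$$Y=\mu\big[g(r\tilde\alpha+v)/r-g(\tilde r\tilde\alpha+v)/\tilde r\big].$$

Here $|\bar Y|\le2\mu|\tilde\alpha|\iota$ and $\mathrm E_iY^2\lesssim\mu^2(\tilde\alpha^2+1+r^{-2})\iota$. With (8), this gives $\|\alpha-\tilde\alpha\|_T^2\lesssim\mu\tau_T/p^2$. Therefore

$$\big|\langle(a^2-\tilde a^2)(1-\iota)\rangle\big|+\langle\tilde a^2\iota\rangle\lesssim\mu p^{-2}(\sqrt{\tau_T}+\tau_T).\tag{23}$$

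To bound $\langle a^2\iota\rangle$, condition on the input and put $s_i:=\mathrm E\alpha_i^2$ and $\pi_{ik}:=r_k^2\,\mathrm E(\partial\alpha_i/\partial v_k)^2$. The first part of Lemma 1 gives $\sum_k\pi_{ik}\lesssim\mu$. The vector $\boldsymbol x_{k+1}$ is $(\mu/r_k)$-Lipschitz in $v_k$, so the second part and Fatou's lemma give $\sum_i\pi_{ik}\lesssim\mu/p$.

Since $\alpha_i$ is odd in the noise, the Poincaré inequality yields $s_i\le\sum_k\pi_{ik}r_k^{-2}$. Thus $s_i^2\lesssim\mu\sum_k\pi_{ik}r_k^{-4}$, and

$$\langle a^2\iota\rangle\le\sqrt{\tau_T}\,\|s\|_T\lesssim\mu\sqrt{\tau_T(1+\tau_T)/p}.$$

Together with (22), (23), and $\zeta\asymp\mu\ell^2$, this proves the following result.

**Theorem 2.** *Assume* (a) *and* (c) *in Table 1, and let $0<\mu\le\bar\mu<2$, $\rho\ge0$, and $\Lambda\ge1$. Put*

$$\delta^2:=\limsup_T\langle(r-1)^2\rangle,\qquad\tau:=\limsup_T\big\langle(r^4+r^{-4})\mathbf 1\{r\notin[1/\Lambda,\Lambda]\}\big\rangle .$$

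*Then, for every filter length and initial estimate,*

$$\limsup_{T\to\infty}\left|\frac{\mathsf{EMSE}_T}{\zeta}-1\right|\le K\left[\Big(\frac{\mu\rho}{1+\rho}\Big)^2+\delta^2+\frac{(1+\rho)^2}{p^2}(\sqrt\tau+\tau)\right],$$

*where $K$ depends only on $\bar\mu$ and $\Lambda$.*

**Remark 1.** For a stationary input scaled so that $\mathrm Er^2=1$, we have $\delta^2\le\mathrm E(r-1/r)^2=C-1$, where $C=\mathrm Er^2\,\mathrm Er^{-2}$ is the constant of [1, Theorem 2]. A term of this order is necessary. If $\rho=0$ and the norms are i.i.d. in $[1/\Lambda,\Lambda]$ and independent of the directions, then (9) gives $\mathsf{EMSE}_T\to C\zeta$.

**Remark 2.** The stationary versions of the three tapped-delay-line inputs simulated in [1] satisfy (c). After scaling, the binary one also satisfies (b).

## 4. EXPLICIT RESULTS

In this section, we evaluate the correction in Theorem 1 under (a) and (b), with $\rho>0$. Let $\tilde\psi(y):=\mathrm E\psi(y+\sigma_cZ)$, where $\sigma_c^2:=c^2\beta+(1-c^2)\zeta$. Then

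$$\Gamma(c)=\mathrm E\big[\tilde\psi(cV)-\tilde\psi(cU)\big].\tag{24}$$

*Sign of the correction.* If $\mu\le1$, then $\psi'(y)/y=2P(y)+2(1-\mu)G(y)/y$ is nondecreasing for $y>0$. Hence $\psi(\sqrt s)$ is convex in $s$.

The function $\Psi(s):=\tilde\psi(c\sqrt s)$ is then convex as well. Indeed, $(c\sqrt s+\sigma_cZ)^2/\sigma_c^2$ is distributed as a $\chi_1^2$ variable plus a Poisson number, with mean $c^2s/2\sigma_c^2$, of independent $\chi_2^2$ variables. As a process in $s$, this sum has stationary, independent, nonnegative increments.

By (6), $V^2-U^2$ changes sign once, from nonpositive to positive, as $U^2$ increases through some value $s_1$. Therefore

$$\Psi(V^2)-\Psi(U^2)\ge\Psi'(U^2)(V^2-U^2)\ge\Psi'(s_1)(V^2-U^2),$$

and the right side has mean zero. This gives the following.

**Corollary 1.** *Under* (a) *and* (b)*, if $\mu\le1$ and $\rho\le\bar\rho$, then $\Gamma\ge0$ and*

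$$\limsup_T\mathsf{EMSE}_T\le\zeta\big(1+K(\mu\rho)^{7/3}\big).$$

*Small stepsizes.* Fix $\rho$ and let $\mu\to0$. The derivatives of $\psi$ of order at least two are bounded, and $\tilde\psi^{(4)}(0)=8p\rho h(\rho)+O(\mu)$. Since $\beta=\mu M_2/2+O(\mu^2)$, we have $\mathrm E[V^4-U^4]=\mu^4(pJ+O(\mu))$, where

$$J:=\mathrm E\big[(M_2Z/2-g(Z))^4-(M_2Z/2)^4\mid Z>\rho\big]=M_4-3M_2^2-\tfrac12\rho h(\rho)M_2^3 .$$

The closed form uses Gaussian integration by parts: the conditional means of $Zg^3$, $Z^2g^2$, and $Z^3g$ are $3M_2$, $M_2+2$, and $3+\rho h(\rho)$. The sign-change argument above, applied to the strictly convex function $s^2$, gives $J>0$. A Taylor expansion in (24) now yields

$$\Gamma(c)=\tfrac13p^2\rho h(\rho)J\,\mu^4c^4\,(1+O(\mu)).$$

By (13) and $c_{ik}^2\le\|\boldsymbol\lambda_k\|^2$, we have $\|\boldsymbol\lambda_k\|^4-\|\boldsymbol\lambda_{k-1}\|^4\ge\omega(2-\omega)c_{ik}^4$. Hence

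$$\kappa_T:=\omega(2-\omega)\Big\langle\sum_{k<i}c_{ik}^4\Big\rangle\in[0,1].$$

For a fixed input direction, $c_{ik}=(1-\nu)^{i-k-1}$, so $\kappa_T\to1$.

For i.i.d. directions uniform on the sphere, $\mathrm Ec_{ik}^4=3\mathrm E\|\boldsymbol\lambda_k\|^4/(N(N+2))$. Each step multiplies $\mathrm E\|\boldsymbol\lambda_k\|^4$ by $1-2\omega/N+3\omega^2/(N(N+2))$. Summing the geometric series gives $\kappa_T\to3/(N+2)+O(\mu)$.

Since $\omega(2-\omega)=4\mu p+O(\mu^2)$, Theorem 1 takes the following form.

**Corollary 2.** *Under* (a) *and* (b)*, for fixed $\rho>0$ and $\mu\to0$,*

$$\frac{\mathsf{EMSE}_T}\zeta=1-A(\rho)\,\kappa_T\,\mu^2+O(\mu^{7/3})+o(1),\qquad A(\rho):=\frac{\rho h(\rho)J}{12M_2}>0,$$

*with the $O$-term uniform in $N$ and in the input. For every $N$, the largest long-run relative error of* (2) *over constant-norm inputs is $A(\rho)\mu^2+O(\mu^{7/3})$.*

In particular, the power $\mu^2$ in Theorem 2 is optimal. The values $A(1)\approx0.024$ and $A(2)\approx0.079$ are small, which is consistent with the close agreement reported in [1] for the binary input.

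*Small thresholds.* Fix $\mu\in(0,2)$ and let $\rho\to0$. The variable $b^-:=\eta-\beta e$ is $\mathcal N(0,\zeta)$. By (1) and (2),

$$b^+-b^-=\mu\rho\,\varsigma(e)+O_{L^2}(\rho^{3/2}),\qquad\varsigma(e):=\operatorname{sgn}e-e\sqrt{2/(\pi\xi)} .$$

Moreover, up to a linear function of $y$ and an odd function with derivative $O(\rho^3)$,

$$R'(y)=-4\rho\,y\varphi(y)-2(1-\mu)\rho\,\mathrm E\operatorname{sgn}(y+Z).$$

Expanding (19) about $b^-$ gives

$$\Gamma(c)=c\mu\rho\,\mathrm E[R'(Y)\varsigma(e)]+O(c^2\rho^{5/2}),$$

where $Y\sim\mathcal N(0,\zeta)$ is jointly Gaussian with $e$ and has covariance $-c\zeta$ with it. Linear functions of $Y$ are uncorrelated with $\varsigma(e)$.

The arcsine law for the signs of two Gaussian variables gives

$$\mathrm E\big[\operatorname{sgn}(Y+\sqrt s\,Z)\,\varsigma(e)\big]=-\frac2\pi(\arcsin w-w),\qquad w=\frac{c\zeta}{\sqrt{\xi(\zeta+s)}} .$$

Also, $y\varphi(y)=-\partial_s\mathrm E\operatorname{sgn}(y+\sqrt s\,Z)$ at $s=1$, where $w=c\beta$. Since $\beta=\mu/2+O(\rho)$ and $1/\xi=1-\beta$, we obtain

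$$\Gamma(c)=(2-\mu)\rho^2\,\Omega_\mu(\mu c/2)+O(c^2\rho^{5/2}),$$

$$\Omega_\mu(w):=\frac4\pi\left[\frac{w^2}{\sqrt{1-w^2}}-w^2+\frac{2(1-\mu)}{2-\mu}\,w(\arcsin w-w)\right].$$

For $j\ge1$, the coefficient of $w^{2j+2}$ in $\Omega_\mu$ is a positive multiple of

$$1+\frac{2(1-\mu)}{(2-\mu)(2j+1)} .$$

All these coefficients are nonnegative exactly when $\mu\le8/5$.

If $\mu>8/5$, the coefficient of $w^4$ is negative. For i.i.d. uniform directions, $\mathrm Ec_{ik}^6\le5\,\mathrm Ec_{ik}^4/(N+4)$, so the quartic term dominates once $N$ is large. The summand $k=i-1$ does not depend on $\rho$, so the sum stays negative and bounded away from zero as $\rho\to0$.

If $\mu=1$, then $0\le\Omega_1(c/2)\le c^2(2/\sqrt3-1)/\pi$, with equality on the right at $c=1$. By (13), $\sum_kc_{ik}^2\le1+O(\rho^2)$. We have thus shown the following.

**Corollary 3.** *Under* (a) *and* (b)*, for fixed $\mu\in(0,2)$ and $\rho\to0$,*

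$$\mathsf{EMSE}_T=\zeta-\rho^2\Big\langle\sum_{k<i}\Omega_\mu(\mu c_{ik}/2)\Big\rangle+O(\rho^{7/3})+o(1),$$

*with the $O$-term uniform in $N$ and in the input. Moreover:*

1. *If $\mu\le8/5$, the subtracted term is nonnegative for every input.*
2. *If $\mu>8/5$, there is an input for which $\liminf_T\mathsf{EMSE}_T>\zeta$ for all small $\rho>0$.*
3. *For SM-NLMS ($\mu=1$), the long-run value of $\zeta-\mathsf{EMSE}_T$ lies between $0$ and $(2/\sqrt3-1)\rho^2/\pi$, up to $O(\rho^{7/3})$. A fixed input direction attains the upper end.*

**Remark 3.** The last constant can be checked independently. For $N=1$, $u_i=1$, and $\mu=1$, the weight error has stationary distribution function $\Phi(y-\rho)/(\Phi(y-\rho)+Q(y+\rho))$. Its second moment is

$$1-\frac{2\rho}{\sqrt\pi}+\Big(1-\frac2{\sqrt3\,\pi}\Big)\rho^2+O(\rho^3),$$

whereas (2) gives $\zeta=1-2\rho/\sqrt\pi+(1-1/\pi)\rho^2+O(\rho^3)$. The difference agrees with Corollary 3.

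## 5. CONCLUDING REMARKS

We have analyzed the time-averaged EMSE of HSPA under white Gaussian noise without assumptions on the a priori error. For constant-norm inputs and bounded thresholds, Theorem 1 supplies the leading term missing from the formula of [1], and Corollaries 1–3 give its sign and size. Theorem 2 bounds the error of the formula for all thresholds and for fluctuating norms.

We have not evaluated the constants $K$ numerically, and the remainders are not shown to be small when $\mu$ and $\rho/\sigma$ are both of order one. It remains open whether $\zeta$ is an exact upper bound for all constant-norm inputs when $\mu\le1$.

## REFERENCES

[1] N. Takahashi and I. Yamada, "Steady-state performance of hyperslab projection algorithm," in *Proc. IEEE ICASSP*, 2008.

[2] N. Takahashi and I. Yamada, "Steady-state mean-square performance analysis of a relaxed set-membership NLMS algorithm by the energy conservation argument," *IEEE Trans. Signal Processing*, vol. 57, 2009.

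[3] M. V. S. Lima and P. S. R. Diniz, "Steady-state MSE performance of the set-membership affine projection algorithm," *Circuits Syst. Signal Process.*, vol. 32, 2013.

[4] S. Gollamudi, S. Nagaraj, S. Kapoor, and Y.-F. Huang, "Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size," *IEEE Signal Processing Lett.*, vol. 5, no. 5, pp. 111–114, 1998.

[5] A. H. Sayed, *Fundamentals of Adaptive Filtering*, Wiley-IEEE Press, 2003.

[6] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

[7] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, and S. T. Maguluri, "Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960, 2026.

[8] J. Seo, "Sharp stationary Gaussian approximation for constant-stepsize SGD," arXiv:2609.39144, 2026.

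[9] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[10] H. Yazdanpanah, M. V. S. Lima, and P. S. R. Diniz, "On the robustness of set-membership adaptive filtering algorithms," *EURASIP J. Adv. Signal Process.*, article 72, 2017.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[12] D. F. Andrews and C. L. Mallows, "Scale mixtures of normal distributions," *J. Roy. Statist. Soc. B*, vol. 36, pp. 99–102, 1974.

[13] H.-B. Chen and J. Niles-Weed, "Asymptotics of smoothed Wasserstein distances," arXiv:2005.00738, 2020.
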